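# The Full Parity Is One More Input Bit: A Hidden Symmetry of the Rademacher Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbe, Cornacchia, Hązła and Kougang-Yombi showed that Rademacher initialization lets gradient descent learn the parity of all $d$ input bits in polynomial time. We ask which low-degree target this parity resembles, as seen by such a network. The answer is a single input bit. On top of a layer of threshold gates with Rademacher weights, the two targets have identically distributed learning curves, for every architecture, loss and optimizer. So do the parities of degrees $d-a$ and $a+1$. The cause is a symmetry of the layer that is not an isometry of the cube, and we prove that only sign weights have one. For ReLU networks, we deduce that SGD learns the degree $d-a$ parity with $O(d^{a+1})$ nonzero updates, and that no initialization has a normalized gradient alignment of larger order. We also show that $\tilde\Theta(d^{a+3})$ Rademacher ReLU neurons are necessary and sufficient to make this parity linearly separable.

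## 1 Introduction

The degree of a Boolean function usually predicts how hard it is for a neural network to learn. The *full parity* $x_1\cdots x_d$ is an exception. By [ACHK24], noisy gradient descent with the correlation loss learns it in polynomial time from Rademacher hidden weights, and needs exponential time from Gaussian ones. The positive result also covers the *almost-full* parities, of degree $d-a$ for constant $a$. It comes from estimating alternating binomial sums, which turn out to be only polynomially small.

In this paper we ask where these targets sit among the easy ones. *To a Rademacher-initialized network, which sparse parity does an almost-full parity look like?*

A natural guess is the complementary parity, of degree $a$. We show that the answer is $a+1$. For threshold gates the correspondence is exact in every dimension: a layer of such gates treats the full parity as a $(d+1)$-st coordinate, interchangeable with the other $d$. This property characterizes the Rademacher initialization, which gives a precise sense in which it is special.

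For fully trained ReLU networks we do not claim an exact equivalence. However, the derivative of a ReLU neuron is a threshold gate, and this gives quantitative results. In the neural tangent parametrization, SGD learns the full parity with $O(d)$ nonzero updates, compared with $O(d^3)$ in [ACHK24] at the same width. The width $d^4$ used there for learning in one gradient step can be lowered to $d^3$. Up to logarithmic factors, no choice of output weights succeeds with fewer neurons.

## 2 Related Work

**Learning Parities.** Sparse parities are studied, for example, in [BEG+22], where sign initialization is analyzed through the Fourier coefficients of majority. Almost-full parities were shown to be weakly learnable in [AB22] and strongly learnable in [ACHK24], the closest work to ours. Hardness under Gaussian initialization is proved in [ACHK24] and [SS25]. In [NY20], symmetric functions are learned from $O(d/\varepsilon)$ samples and $O(d^5)$ updates, using a tailored initialization with rows $\pm(1,\dots,1)$. Our weights are i.i.d., and our targets are not symmetric when $a\ge1$.

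**Symmetries.** The equivariance arguments of [AB22] use linear symmetries of the input space, whereas ours is nonlinear. Its combinatorial core is classical. Even powers of the cube graph have more automorphisms than the cube [MP94]; see also [DK14]. The Fourier coefficients of majority at levels $k$ and $d+1-k$ agree up to sign [O'D14, Section 5.3]. To our knowledge, the consequences for training and the characterization of the initialization are new.

**Margins and Width.** Our SGD analysis follows the perceptron argument [Nov62], as do [NY20, ACHK24], but we find the margin in the hidden biases. General upper bounds on the width at which random layers separate two classes appear in [DGJS22]. Dimension arguments such as [KMS20] give lower bounds for mean-square approximation. Our lower bound for separation exceeds the dimension count and uses a different method.

## 3 Setting and Informal Contributions

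Let $Q_d=\{\pm1\}^d$ with $d\ge2$. We write $\chi_S(x)=\prod_{j\in S}x_j$, $\chi=\chi_{[d]}$ and $f_a=\chi_{[d-a]}$. The coordinatewise product is $\odot$. Expectations over $x$ are uniform unless stated otherwise, and
$$\hat h(S)=\mathbb E_x[h\chi_S],\qquad W^{\ge k}[h]=\sum_{|S|\ge k}\hat h(S)^2 .$$
In asymptotic statements $a\ge0$ is fixed, $d$ is large enough, and $c,C>0$ are constants that depend only on $a$ and may change from line to line.

We use the activations $\sigma_0(t)=\mathbb 1(t>0)$ and $\sigma_1=\mathrm{ReLU}$, with the convention $\sigma_1'=\sigma_0$. A *gate* is a function $G_{w,b}(x)=\sigma_0(w\cdot x+b)$ on $Q_d$. For the correlation loss $-y\hat y$, the *gradient alignment* of [ACHK24] is $\mathrm{GAL}_f(\theta)=\mathbb E_\theta\|\mathbb E_x[f(x)\nabla_\theta N(x;\theta)]\|^2$.

**Definition 1 (Rademacher Gate Network).** A *Rademacher gate network* is a model
$$N(x)=F\big(G_{w_1,b_1}(x),\dots,G_{w_n,b_n}(x);\psi\big),$$
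where $F$ is arbitrary and the $w_i$ are i.i.d. uniform on $Q_d$, independent of the biases and of the initial $\psi$. The first layer is frozen. The parameters $\psi$ are trained by any randomized rule that accesses the data and the $w_i$ only through samples of the pair (gate outputs, label), or through the law of that pair.

This covers GD, SGD, their noisy versions and adaptive methods, with any loss and any depth.

**Definition 2 (Parity Swap).** The *parity swap* is the map $J(x)=(\chi(x),x_2,\dots,x_d)$.

Since $\chi(Jx)=x_1$, the map $J$ is an involution of $Q_d$. It is not an isometry, because flipping $x_2$ changes two coordinates of $Jx$.

**Theorem 1 (Informal, Hidden Symmetry).** *A Rademacher gate network learns $f$ and $f\circ J$ in exactly the same way. No other symmetric i.i.d. weight distribution has a comparable symmetry for all biases.*

**Theorem 2 (Informal, SGD).** *A two-layer ReLU network with Rademacher weights, trained by SGD on all parameters, learns $f_a$ to error $\varepsilon$ from $O(d^{a+1}/\varepsilon)$ samples of any input distribution. Its normalized gradient alignment is of order $d^{-(a+1)}$, the largest possible for a permutation-invariant initialization.*

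**Theorem 3 (Informal, Width).** *A Rademacher hidden layer makes $f_a$ linearly separable at width $\tilde\Theta(d^{a+2})$ for gates and $\tilde\Theta(d^{a+3})$ for ReLU.*

## 4 Positive Results for Rademacher Initialization

The proofs for this section are in Appendix A.

### 4.1 The hidden symmetry

**Theorem 4.** *For every $b\in\mathbb R$ there is a sign $\lambda=\lambda(d,b)$ such that, for all $w,x\in Q_d$,*
$$G_{w,b}(Jx)=G_{w^*,b}(x),\qquad w^*:=(\lambda\chi(w),w_2,\dots,w_d).\tag{1}$$
*Let $N^t$ be a Rademacher gate network after $t$ steps of training on a target $f:Q_d\to\mathbb R$ with inputs $x\sim\mathcal D$. Let $\tilde N^t$ be the same model trained on $f\circ J$ with inputs $Jx$, $x\sim\mathcal D$. Then $(N^t)_{t\ge0}$ and $(\tilde N^t\circ J)_{t\ge0}$ have the same law.*

The uniform distribution is preserved by $J$, and $f_a(Jx)=x_1\prod_{j>d-a}x_j$. This gives the following.

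**Corollary 1.** *Let $0\le a<d$. On uniform inputs, the training and test error curves of a Rademacher gate network have the same law for the parities of degrees $d-a$ and $a+1$. In particular, the full parity is exactly as easy as $x_1$.*

Theorem 4 applies also when the later layers learn features. For example, the target $\chi\cdot(1+x_2+x_2x_3)$ is learned exactly like the staircase $x_1+x_1x_2+x_1x_2x_3$.

*Remark 1.* Some ReLU models are gate networks. The clipped ReLU $\min(1,\max(0,t))$ equals $\sigma_0$ on the integers. Also, if $b+d$ is an odd integer and $|t|,|t'|<1$, then
$$\mathrm{ReLU}(w\cdot x+b+t)-\mathrm{ReLU}(w\cdot x+b+t')=(t-t')\,G_{w,b}(x).$$
So Theorem 4 covers bias training in a ReLU network initialized in cancelling pairs, until some bias has moved by $1$.

*Remark 2.* The first layer can also be trained by local search. Indeed, $(w\odot z)^*=w^*\odot Jz$, and $J$ permutes the vectors $z$ with one or two negative entries. Hence the proof extends to rules that multiply some $w_i$ by a uniformly random such $z$, and then keep or undo the change.

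### 4.2 SGD with the hinge loss

Consider the two-layer ReLU network in the parametrization of [JGH18]:
$$N(x;\theta)=\frac1{\sqrt n}\sum_{i=1}^n v_i\,\mathrm{ReLU}\Big(\frac{w_i\cdot x}{\sqrt d}+b_i\Big).\tag{2}$$
Initialize all $v_i$ and $w_{ij}$ as i.i.d. Rademacher. Set $b_i=b_0/\sqrt d$, where $b_0$ is an integer with $b_0+d$ odd and $|b_0-\sqrt d/2|\le1$. All parameters are trained by SGD with batch size one, the hinge loss $\max(0,1-y\hat y)$ and learning rate $\gamma=\sqrt d$.

**Theorem 5.** *Let $n\ge Cd^{2a+4}$. Except with probability $3e^{-d}$ over the initialization, the following holds. For every $S$ of size $d-a$ and every sequence of inputs labeled by $\chi_S$, SGD makes at most $Cd^{a+1}$ nonzero updates.*

*Consequently, on $T$ i.i.d. samples from any distribution on $Q_d$, a uniformly random iterate has expected classification error at most $Cd^{a+1}/T$.*

The hinge loss result of [ACHK24] treats $a=0$ and gives $O(d^3)$ updates. The parametrization matters for our improvement. In (2), the gradient of a bias is as large as that of the whole weight vector, and it is a multiple of a gate.

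### 4.3 One step of GD with the correlation loss

Now take the setting of [ACHK24]: $N(x)=\sum_iv_i\sigma_s(w_i\cdot x+b)$ with Rademacher $w_i$, where only $v$ is trained, starting from $0$, on uniform inputs. Let $b$ be an integer with $b+d$ even and $|b-\sqrt d/2|\le1$.

**Theorem 6.** *Let $s\in\{0,1\}$ and $n\ge Cd^{a+2+s}$. Except with probability $e^{-d}$, one step of full-batch GD gives $f_a(x)N(x)>0$ for all $x\in Q_d$.*

For ReLU this replaces the width $d^{4+2\lceil a/2\rceil}$ of [ACHK24] by $d^{a+3}$. For $a=0$, the experiments there had suggested $d^3$ or $d^{3.5}$.

## 5 Negative Results

The proofs for this section are in Appendix B.

### 5.1 Other initializations have no hidden symmetry

**Theorem 7.** *Let $(w,b)\in\mathbb R^d\times\mathbb R$ have a law invariant under signed permutations of $w$, and let $G=G_{w,b}$. Then*
$$\mathbb E\,\hat G([d])^2\le\mathbb E\,\hat G(\{1\})^2,\tag{3}$$
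*and the following are equivalent.*

1. *$G\circ\Lambda$ has the law of $G$ for some bijection $\Lambda$ of $Q_d$ that is not a signed permutation.*
2. *Equality holds in (3).*
3. *Almost surely, $G$ coincides with a gate whose weights lie in $\{\pm1\}^d$.*

*If the $w_j$ are i.i.d. and $b$ is independent of them with full support on $\mathbb R$, these conditions hold if and only if $|w_1|$ is almost surely constant.*

So a symmetric random gate is never better aligned with the full parity than with one bit, and only sign weights achieve a tie.

### 5.2 No initialization has larger alignment

**Theorem 8.** *For the network (2), at every width and every parameter value $\theta$,*
$$\binom da^{-1}\sum_{|S|=d-a}\big\|\mathbb E_x[\chi_S\nabla_\theta N]\big\|^2\le\frac{C}{d^{a+1}}\,\mathbb E_x\|\nabla_\theta N\|^2 .$$
*Hence every initialization invariant under permutations of the input coordinates satisfies $\mathrm{GAL}_{f_a}(\theta)\le Cd^{-(a+1)}\,\mathbb E_{\theta,x}\|\nabla_\theta N\|^2$. The initialization of Section 4.2 attains this bound up to a constant factor.*

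The proof treats each $v_i$, $b_i$ and $w_i$ separately, so the upper bound holds for any scaling of the layers. Parseval's identity alone gives $Cd^{-a}$. The additional factor comes from the following inequality.

**Proposition 1.** *Let $h:Q_d\to\mathbb R$ be nondecreasing or nonincreasing in each coordinate, and let $0\le a<d$. Then*
$$W^{\ge d-a}[h]\le\frac{(a+1)\,d}{(d-a)^2}\,\mathrm{Var}(h).$$

*Remark 3.* If a unit vector $u$ satisfies $\chi_S(x)\langle u,\nabla N(x)\rangle\ge\rho\max_{x'}\|\nabla N(x')\|>0$ for all $x$, we can average this over $x$. Theorem 8 then gives $\rho^{-2}\ge cd^{a+1}$ for at least half of the sets $S$. Thus the margin behind Theorem 5 is optimal over all initializations. This is not a lower bound for training in which the features change substantially.

### 5.3 Lower bounds on width and samples

The hidden symmetry enlarges the orbit of $f_a$ from $\binom da$ to $\binom{d+1}{a+1}$ parities. The dimension argument therefore becomes nontrivial even for the full parity.

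**Proposition 2.** *Let $d>2a+1$. Let $N=\sum_iv_iG_{w_i,b_i}$ be a Rademacher gate network, trained from $v=0$ by noiseless GD or SGD, with any loss, on $m$ uniform samples. Then*
$$\mathbb E\,(N(x)-f_a(x))^2\ge1-\min(m,n)\Big/\binom{d+1}{a+1}.$$

Classifying every input correctly costs more, and Theorem 6 is nearly tight.

**Theorem 9.** *Let $s\in\{0,1\}$ and $n\le d^{a+2+s}/(\log d)^{2a+13}$, and let $w_1,\dots,w_n$ be i.i.d. uniform on $Q_d$. Except with probability $1/d$, there are no biases $b_i\in[-\sqrt d,\sqrt d]$ and no real $v_0,\dots,v_n$ such that*
$$f_a(x)\Big(v_0+\sum_{i=1}^nv_i\,\sigma_s(w_i\cdot x+b_i)\Big)>0\quad\text{for all }x\in Q_d .$$

The biases and output weights may depend on the $w_i$, and no margin is assumed. With designed hidden weights, by contrast, $d+1$ ReLU neurons suffice [SS25, Theorem 1].

**Proof Outline of Theorem 9.** We split the coordinates into three blocks. 1) If the network has the sign of $f_a$, its average over the third block is uniformly small. 2) By Bernstein's inequality, this average has small directional derivatives in the second block. 3) Using the first block to tell the neurons apart, we build a direction in which their contributions add up. This contradicts step 2 unless $n$ is large.

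## 6 Conclusion

A Rademacher layer of gates treats the full parity as one more input coordinate. This identifies degree $d-a$ with degree $a+1$ and singles out the Rademacher initialization. It also leads to the optimal alignment and, up to logarithms, the optimal width for ReLU networks. We leave open whether the logarithms in Theorem 9 can be removed, and whether an approximate correspondence survives when real-valued first-layer weights move far from their initial values.

## References

- [AB22] E. Abbe, E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS 2022.
- [ACHK24] E. Abbe, E. Cornacchia, J. Hązła, D. Kougang-Yombi. Learning high-degree parities: the crucial role of the initialization. arXiv:2412.04910.
- [BEG+22] B. Barak, B. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang. Hidden progress in deep learning: SGD learns parities near the computational limit. NeurIPS 2022.
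- [DGJS22] S. Dirksen, M. Genzel, L. Jacques, A. Stollenwerk. The separation capacity of random neural networks. arXiv:2108.00207.
- [DK14] S. De Winter, M. Korb. Weak isometries of the Boolean cube. arXiv:1411.3432.
- [GY20] P. Gopalan, A. Yehudayoff. Concentration for limited independence via inequalities for the elementary symmetric polynomials. Theory of Computing, 2020.
- [JGH18] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS 2018.
- [KMS20] P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT 2020.
- [MP94] Z. Miller, M. Perkel. A stability theorem for the automorphism groups of powers of the $n$-cube. Australasian Journal of Combinatorics 10, 1994.
- [Nov62] A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
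- [NY20] I. Nachum, A. Yehudayoff. On symmetry and initialization for neural networks. arXiv:1907.00560.
- [O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [SS25] I. Shoshani, O. Shamir. Hardness of learning fixed parities with neural networks. arXiv:2501.00817.

## A Proofs for Section 4

### A.1 Proof of Theorem 4

The sum $u=\sum_{j\ge2}w_jx_j$ lies in $d-1+2\mathbb Z$. Let $u_0$ be the unique element of this set with $-1<u_0+b\le1$, and put $\lambda=(-1)^{(d-1-u_0)/2}$. The two sides of (1) are
$$\sigma_0\big(w_1\chi(x)+u+b\big)\qquad\text{and}\qquad\sigma_0\big(\lambda\chi(w)x_1+u+b\big).$$
If $u>u_0$, both equal $1$. If $u<u_0$, both equal $0$. If $u=u_0$, then $\prod_{j\ge2}w_jx_j=\lambda$, so $w_1\chi(x)=\lambda\chi(w)x_1$. This proves (1).

Since $\chi(w^*)=\lambda w_1$, the map $w\mapsto w^*$ is an involution. Given the biases, the vectors $w_i^*$ are therefore i.i.d. uniform.

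Couple the two runs by giving the second one the weights $w_i^*$, the inputs $Jx$, and the same remaining randomness. The gate outputs agree, since $G_{w_i^*,b_i}(Jx)=G_{w_i,b_i}(x)$. The labels agree, since $(f\circ J)(Jx)=f(x)$. So both runs produce the same $\psi$ at every step, and $\tilde N^t(Jx)=N^t(x)$. ∎

### A.2 Fourier coefficients of one neuron

For $1\le k\le D$, let
$$\Delta^s_{D,k}(b)=\mathbb E_{x\in Q_D}\Big[x_1\cdots x_k\,\sigma_s\Big(\sum_{j}x_j+b\Big)\Big].$$
For $w\in Q_D$, the Fourier coefficient of $\sigma_s(w\cdot x+b)$ at $S\neq\emptyset$ is $\chi_S(w)\Delta^s_{D,|S|}(b)$.

**Lemma 1.** *Let $s\in\{0,1\}$ and let $D$ be large.*

1. *For all $b\in\mathbb R$, $|\Delta^s_{D,D-a}(b)|\le CD^{-(a+1)/2}$.*
2. *Suppose $|b-\sqrt D/2|\le1$ and, if $s=1$, that $b+D$ is an even integer. Then $|\Delta^s_{D,D-a}(b)|\ge cD^{-(a+1)/2}$.*
3. *Fix $q\ge1$. For every $|b|\le\sqrt D$, some $k\in\{q+1,q+2\}$ satisfies $D^{-s/2}|\Delta^s_{D,k}(b)|\ge c_qD^{-k/2}$.*

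*Proof.* If $1\in S$ and $|S|=k$, then $\chi_S\circ J$ is a parity of degree $D+1-k$. So (1) gives
$$|\Delta^0_{D,k}(b)|=|\Delta^0_{D,D+1-k}(b)|.\tag{4}$$
Averaging over $x_1$ gives, for $k\ge2$,
$$\Delta^1_{D,k}(b)=\frac12\int_{-1}^1\Delta^0_{D-1,k-1}(b+t)\,dt.\tag{5}$$
When $b+D$ is an even integer, the integrand is constant on $(-1,1)$.

Now fix $k\ge1$. Let $u=x_2+\dots+x_D$, and take $u_0$ as in Section A.1. Since $u-u_0$ is even,
$$\Delta^0_{D,k}(b)=\tfrac12\,\mathbb E\big[x_2\cdots x_k\mathbb 1(u=u_0)\big]=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}(\mathrm i\sin t)^{k-1}(\cos t)^{D-k}e^{-\mathrm itu_0}\,dt .$$
Substitute $t=\xi/\sqrt D$. On the range of integration $0\le\cos t\le e^{-t^2/2}$. By dominated convergence, $(\mathrm i\sqrt D\sin t)^{k-1}(\cos t)^{D-k}$, extended by zero, tends to $(\mathrm i\xi)^{k-1}e^{-\xi^2/2}$ in $L^1(d\xi)$. Fourier inversion and $|u_0+b|\le1$ give
$$D^{k/2}\Delta^0_{D,k}(b)=\Phi^{(k)}(b/\sqrt D)+o(1)\quad\text{uniformly in }b\in\mathbb R,\tag{6}$$
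where $\Phi$ is the standard Gaussian distribution function.

We have $\Phi^{(k)}=(-1)^{k-1}H_{k-1}\Phi'$, where $H_j$ are the probabilists' Hermite polynomials. All three items now follow from (4)–(6). Item 1 uses that $\Phi^{(a+1)}$ is bounded. Item 2 uses $H_a(1/2)\ne0$, which holds because $H_a$ is monic with integer coefficients. Item 3 uses that consecutive Hermite polynomials have no common root, together with compactness of $[-1,1]$. ∎

### A.3 Proof of Theorem 5

Write $z_i(x)=w_i\cdot x/\sqrt d+b_i$, and mark initial values with a superscript $0$. Let $G_i=\sigma_0(z_i^0)$, $\Delta=\Delta^0_{d,d-a}(b_0)$ and $\rho=|\Delta|/2$. By Lemma 1, $\rho\ge cd^{-(a+1)/2}$. Put $r_i=\mathrm{sgn}(\Delta)\chi_S(w_i^0)$.

**Initialization.** For an absolute constant $K$, except with probability $3e^{-d}$, all $x$ and $S$ satisfy
$$\frac1n\sum_ir_i\chi_S(x)G_i(x)\ge\rho,\qquad\frac1n\sum_iz_i^0(x)^2\le K,\qquad|N(x;\theta^0)|\le K\sqrt d.\tag{7}$$
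Indeed, the terms of the first sum are i.i.d. in $[-1,1]$ with mean $2\rho$, so that bound fails with probability at most $e^{-n\rho^2/2}$. The $z_i^0(x)$ are i.i.d. with bounded sub-Gaussian norm, so for large $K$ the second fails with probability at most $e^{-n}$. Given the second, the third fails with probability at most $2e^{-Kd/2}$ over $v^0$. A union bound over $x$ and $S$ gives (7).

Set $K_1=4K+14$ and $M_0=\lfloor4K_1/\rho^2\rfloor+1\le Cd^{a+1}$. The assumption on the width gives $\sqrt n\ge5dM_0$. Suppose, for contradiction, that $M_0$ nonzero updates occur.

**No gate changes.** While $|v_i|\le2$ and $|z_i|\le2\sqrt d$, one update changes $v_i$ by at most $2d/\sqrt n$, and every value $z_i(x)$ by at most $4\sqrt d/\sqrt n$. By induction, throughout the first $M_0$ updates,
$$|v_i-v_i^0|\le\tfrac25,\qquad|z_i(x)-z_i^0(x)|\le\tfrac4{5\sqrt d}.$$
Each $z_i^0(x)$ is an odd multiple of $1/\sqrt d$, so $\sigma_0(z_i)=G_i$ throughout. Moreover,
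$$\|\nabla_\theta N\|^2\le\frac1n\sum_i(z_i^2+2v_i^2)\le2K+10 .$$

**The displacement grows slowly.** Let $\delta=\theta-\theta^0$. We claim that $\|\delta\|^2\le K_1\gamma^2M$ after $M\le M_0$ updates. Since the gates are unchanged,
$$\langle\nabla_\theta N(x;\theta),\delta\rangle=N(x;\theta)-N(x;\theta^0)+\frac1{\sqrt n}\sum_iG_i\,(v_i-v_i^0)(z_i-z_i^0).$$
The last term has absolute value at most $\|\delta\|^2/\sqrt n$. By the induction hypothesis this is at most $K_1/5\le\gamma$.

A nonzero update on $(x,y)$ requires $yN(x;\theta)\le1$, so $y\langle\nabla_\theta N,\delta\rangle\le(K+2)\gamma$. The update adds $\gamma y\nabla_\theta N$ to $\delta$. It therefore increases $\|\delta\|^2$ by at most $2(K+2)\gamma^2+(2K+10)\gamma^2=K_1\gamma^2$, which proves the claim.

**The biases make steady progress.** Let $P=n^{-1/2}\sum_ir_iv_i^0(b_i-b_i^0)$, so that $P\le\|\delta\|$. By (7), each update increases $P$ by
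$$\frac\gamma n\sum_ir_i\chi_S(x)G_i(x)\,v_i^0v_i\ge\gamma\Big(\rho-\frac{\|\delta\|}{\sqrt n}\Big)\ge\frac{\gamma\rho}2 .$$
Here we used $\|\delta\|^2/n\le K_1/(25dM_0)\le\rho^2/4$. After $M_0$ updates we get $\gamma\rho M_0/2\le\gamma\sqrt{K_1M_0}$. This means $M_0\le4K_1/\rho^2$, a contradiction.

Finally, every misclassified sample triggers an update. For i.i.d. samples, the expected errors of the first $T$ iterates sum to the expected number of mistakes, which is less than $M_0$. ∎

### A.4 Proof of Theorem 6

Let $\Delta=\Delta^s_{d,d-a}(b)$. One step with learning rate $\gamma>0$ gives $v_i=\gamma\Delta f_a(w_i)$. Hence
$$f_a(x)N(x)=\gamma\Delta\sum_if_a(w_i\odot x)\,\sigma_s(w_i\cdot x+b).$$
For fixed $x$, the summands are i.i.d. with mean $\Delta$ and sub-Gaussian norm at most $Cd^{s/2}$. So the expression is nonpositive with probability at most $2\exp(-cn\Delta^2/d^s)$. Lemma 1 gives $\Delta^2\ge cd^{-(a+1)}$, and a union bound over $x$ finishes the proof. ∎

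## B Proofs for Section 5

### B.1 Proof of Theorem 7

Let $x^T$ be $x$ with the coordinates in $T$ flipped. Define $I_T=\Pr_x[G(x)\ne G(x^T)]$ and $I_j=I_{\{j\}}$. A gate is monotone in each coordinate, so $|\hat G(\{j\})|=I_j/2$. Pairing $x$ with $x^T$ shows that $|\hat G(S)|\le I_T/2$ whenever $|S\cap T|$ is odd. Therefore
$$|\hat G([d])|\le\tfrac12\min_jI_j,\qquad I_T\ge\max_{j\in T}I_j.\tag{8}$$
The first inequality gives (3). Let (E) be the statement that $I_1=\dots=I_d$ almost surely.

*Condition 2 implies (E).* Equality in (3) forces $I_1=\min_jI_j$ almost surely, and the $I_j$ are exchangeable.

*Condition 1 implies (E).* For fixed $x,y$ at Hamming distance $r$, invariance gives $\Pr[G(x)\ne G(y)]=\mathbb E\,I_{[r]}=:\kappa(r)$. If (E) fails, then (8) and exchangeability give
$$\kappa(r)\ge\mathbb E\max(I_1,I_2)>\kappa(1)\qquad\text{for all }r\ge2 .$$
A bijection that preserves the law of $G$ preserves these probabilities, so it maps edges to edges. It is then an automorphism of the cube graph, that is, a signed permutation.

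*(E) implies condition 3.* After flipping signs, assume that all $w_j\ge0$. If $w_1\ge w_2$, then
$$I_1-I_2=\mathbb E_{z\in Q_{d-2}}\big[G(1,-1,z)-G(-1,1,z)\big],\tag{9}$$
and the integrand is nonnegative. So $I_1=I_2$ forces $G$ to be symmetric in these two coordinates. The same holds for every pair. Being symmetric and nondecreasing, $G$ is a threshold of $\sum_jx_j$.

*Condition 3 implies conditions 1 and 2.* Write $G=G_{u,t}$ with $u\in Q_d$. By sign invariance, $G$ has the law of $G_{u\odot z,t}$ for an independent uniform $z\in Q_d$. The vector $u\odot z$ is uniform and independent of $t$. By (1), $G\circ J$ has the law of $G$, which gives condition 1. Condition 2 follows from $\widehat{G\circ J}([d])=\hat G(\{1\})$.

For the last assertion, constant $|w_1|$ clearly gives condition 3. Otherwise $|w_1|>|w_2|$ with positive probability. As $b$ has full support, the event $\big|b+\sum_{j\ge3}|w_j|\big|<|w_1|-|w_2|$ also has positive probability. On this event the integrand in (9) equals $1$ at $z=(1,\dots,1)$, so (E) fails. ∎

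### B.2 Proof of Proposition 1

Flipping signs, assume that $h$ is nondecreasing. Let $\partial_jh=\frac12(h|_{x_j=1}-h|_{x_j=-1})\ge0$, and recall that $\sum_jx_j\partial_jh=\sum_S|S|\hat h(S)\chi_S$.

Let $g$ be the projection of $h$ onto degrees at least $d-a$. Put $W=\mathbb Eg^2$ and $u=|g|$. Then
$$(d-a)W\le\mathbb E\Big[g\sum_jx_j\partial_jh\Big]\le\mathbb E\Big[u\sum_j\partial_jh\Big]=\sum_{S\ne\emptyset}\hat h(S)\sum_{j\in S}\hat u(S\setminus\{j\}).$$
Two applications of Cauchy–Schwarz give
$$(d-a)^2W^2\le\mathrm{Var}(h)\sum_T(|T|+1)(d-|T|)\,\hat u(T)^2\le d\,\mathrm{Var}(h)\Big(W+\sum_j\mathbb E(\partial_ju)^2\Big).$$
Now $u=|p|$ for the polynomial $p=\chi g$, which has degree at most $a$. Hence $\sum_j\mathbb E(\partial_ju)^2\le\sum_j\mathbb E(\partial_jp)^2\le aW$, and the claim follows. ∎

### B.3 Proof of Theorem 8

Fix a neuron $i$, with gate $G$. Both $\partial N/\partial v_i$ and $\partial N/\partial b_i$ are monotone in each coordinate of $x$. If $h$ is either of them, Proposition 1 gives $\sum_{|S|=d-a}\hat h(S)^2\le(C/d)\,\mathbb Eh^2$.

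The gradient in $w_i$ is a scalar multiple of $G(x)x$. Using Proposition 1 with $a+1$ in place of $a$,
$$\sum_{|S|=d-a}\sum_j\hat G(S\triangle\{j\})^2\le d\,W^{\ge d-a-1}[G]\le C\,\mathbb EG^2=\frac Cd\,\mathbb E\|G(x)x\|^2 .$$
Sum over the parameters and divide by $\binom da\ge cd^a$ to get the first claim. For a permutation-invariant initialization, all sets $S$ contribute equally in expectation, which gives the second.

For the initialization of Section 4.2 we have $\mathbb E\|\nabla_\theta N\|^2\le4$. The biases alone contribute $\Delta^0_{d,d-a}(b_0)^2\ge cd^{-(a+1)}$ to the alignment. ∎

### B.4 Proof of Proposition 2

Write $G_i=G_{w_i,b_i}$, and let $x^1,\dots,x^m$ be the samples. The trained network lies in the span $V$ of the functions $\sum_iG_i(x^t)G_i$ for $t\le m$. This space has dimension at most $\min(m,n)$.

Let $\Lambda$ be $J$ or a permutation of the coordinates. The family $(G_i\circ\Lambda,\Lambda^{-1}x^t)_{i,t}$ has the same law as $(G_i,x^t)_{i,t}$, so $V\circ\Lambda$ has the law of $V$. With $\Pi_V$ the orthogonal projection, $\mathbb E\|\Pi_V\chi_S\|^2$ is thus the same for all $\binom{d+1}{a+1}$ sets of size $a+1$ or $d-a$. By orthonormality these quantities sum to at most $\min(m,n)$. Finally, $\|N-f_a\|^2\ge1-\|\Pi_Vf_a\|^2$. ∎

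### B.5 Proof of Theorem 9

We use two standard inequalities. Bernstein's inequality says that a univariate polynomial $p$ of degree at most $R$ satisfies $|p'(0)|\le R\max_{[-1,1]}|p|$. Hypercontractivity [O'D14, Chapter 9] says that a polynomial $p$ of degree at most $k$ on the cube satisfies $\|p\|_t\le(t-1)^{k/2}\|p\|_2$ for $t\ge2$.

We also need a bound, in the spirit of [GY20], on the elementary symmetric polynomials $e_r$.

**Lemma 2.** *If a real vector $z$ satisfies $|\sum_jz_j|\le L$ and $\|z\|_2\le L$, where $L>0$, then $|e_r(z)|\le(5L/\sqrt r)^r$ for all $r\ge1$.*

*Proof.* For complex $\zeta$, we have $|1+\zeta z_j|^2\le\exp(2z_j\mathrm{Re}\,\zeta+|\zeta|^2z_j^2)$. On the circle $|\zeta|=\sqrt r/L$, this gives $|\prod_j(1+\zeta z_j)|\le e^{\sqrt r+r/2}\le5^r$. Apply Cauchy's estimate to the coefficient of $\zeta^r$. ∎

Adding neurons only makes separation easier. So assume $n=\lfloor d^{a+2+s}/(\log d)^{2a+13}\rfloor$, which lies in $[d,d^{a+3}]$. Let $m=\lfloor d/3\rfloor$, and split the coordinates into $A=\{1,\dots,m\}$, $B=\{m+1,\dots,2m\}$ and the remainder $U$. By Hoeffding's inequality, except with probability $1/d$,
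$$|w_{i,A}\cdot w_{l,A}|,\ |w_{i,B}\cdot w_{l,B}|\le C\sqrt{d\log d}\qquad\text{for all }i\ne l.\tag{10}$$

Fix weights satisfying (10). Let $\phi_i(x)=d^{-s/2}\sigma_s(w_i\cdot x+b_i)$, and suppose that $N=v_0+\sum_iv_i\phi_i$ satisfies $f_aN>0$ everywhere. Since $f_a$ is not constant, we can normalize so that $\sum_{i\ge1}|v_i|=1$.

**Step 1: the average over $U$ is small.** Fix $x_A$ and $x_B$. The parity $f_a$ involves all but $a$ coordinates of $U$. Using $|N|=f_aN$ and item 1 of Lemma 1 in dimension $|U|$,
$$|\mathbb E_{x_U}N|\le\mathbb E_{x_U}[f_aN]\le\max_i|\mathbb E_{x_U}[f_a\phi_i]|\le\eta:=Cd^{-(a+1+s)/2}.$$
Let $F(x_A,y)$, for $y\in\mathbb R^B$, be the multilinear extension of $\mathbb E_{x_U}N$ in the variables $x_B$. Then $|F(x_A,y)|\le\eta$ whenever $\|y\|_\infty\le1$.

**Step 2: its linear part is small.** Let $D=d-m\ge2d/3$. For $r\ge1$, the part of $F$ of degree $r$ in $y$ is
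$$F_r(x_A,y)=\sum_iv_i\,\beta_{i,r}(x_A)\,e_r(w_{i,B}\odot y),\qquad\beta_{i,r}(x_A)=d^{-s/2}\Delta^s_{D,r}(w_{i,A}\cdot x_A+b_i).$$
Given $x_A$, each $\phi_i$ has variance at most $1$. Parseval's identity then gives $|\beta_{i,r}|\le\binom Dr^{-1/2}\le(r/D)^{r/2}$. Define the norm
$$\|y\|_*=\max\Big(\|y\|_\infty,\ \max_l\frac{|w_{l,B}\cdot y|}{\sqrt d}\Big).$$
If $\|y\|_*\le1/20$, Lemma 2 with $L=\sqrt d/20$ gives $|F_r|\le(5L/\sqrt D)^r\le2^{-r}$.

For such $y$, truncate the polynomial $t\mapsto F(x_A,ty)$ at degree $R=\lceil\log_2(1/\eta)\rceil$. The result is bounded by $2\eta$ on $[-1,1]$, so Bernstein's inequality gives $|F_1|\le2R\eta$. By linearity,
$$|F_1(x_A,y)|\le C\eta\log d\cdot\|y\|_*\qquad\text{for all }x_A\text{ and all }y\in\mathbb R^B.\tag{11}$$

**Step 3: a direction in which the linear part is large.** Let $q=2a+8$ and $\alpha_{i,k}=d^{-s/2}\Delta^s_{d,k}(b_i)$. By item 3 of Lemma 1, we can choose $q_i\in\{q,q+1\}$ with $|\alpha_{i,q_i+1}|\ge cd^{-(q_i+1)/2}$. Define
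$$h_i(x_A)=\binom m{q_i}^{-1/2}e_{q_i}(w_{i,A}\odot x_A),\qquad\kappa_{il}=\binom m{q_i}^{-1}e_{q_i}(w_{i,A}\odot w_{l,A}).$$
Then $\kappa_{ii}=1$. For $i\ne l$, (10) and Lemma 2 give
$$|\kappa_{il}|\le C\Big(\frac{\log d}{d}\Big)^{q/2}=o(1/n).$$
The inner product $\mathbb E[h_ih_l]$ equals $\kappa_{il}$ if $q_i=q_l$, and $0$ otherwise. Hence the Gram matrix of the $h_i$ has operator norm at most $2$.

The Fourier expansion of $\phi_l$ gives $\beta_{l,1}(x_A)=\sum_{T\subseteq A}\alpha_{l,|T|+1}\chi_T(w_l\odot x)$. Therefore
$$\mathbb E[\beta_{l,1}h_i]=\alpha_{l,q_i+1}\binom m{q_i}^{1/2}\kappa_{il}.$$
The factor in front of $\kappa_{il}$ has absolute value at most $C/\sqrt d$, by Parseval's identity. When $l=i$, its absolute value is at least $c/\sqrt d$.

Choose signs $\epsilon_i$ with $\epsilon_iv_i\alpha_{i,q_i+1}\ge0$, and set
$$y(x_A)=\frac1{\sqrt n}\sum_i\epsilon_i\,h_i(x_A)\,w_{i,B}.$$
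Separating the terms with $i=l$, and using $|w_{l,B}\cdot w_{i,B}|\le m$ for the others,
$$\begin{aligned}\mathbb E_{x_A}F_1(x_A,y(x_A))&=\frac1{\sqrt n}\sum_{l,i}v_l\,\epsilon_i\,(w_{l,B}\cdot w_{i,B})\,\mathbb E[\beta_{l,1}h_i]\\&\ge\frac m{\sqrt{nd}}\sum_l|v_l|\Big(c-C\sum_{i\ne l}|\kappa_{il}|\Big)\ge c\sqrt{\frac dn}.\end{aligned}\tag{12}$$

It remains to bound $\|y(x_A)\|_*$. This is the largest absolute value among the $m+n$ polynomials $y_j$ and $w_{l,B}\cdot y/\sqrt d$, each of degree at most $q+1$ in $x_A$. By the Gram matrix bound and (10), each has second moment at most $2(d/n+C\log d)\le C\log d$. Hypercontractivity with $t=\log d$ gives
$$\mathbb E_{x_A}\|y(x_A)\|_*\le(m+n)^{1/t}\,t^{(q+1)/2}\cdot C\sqrt{\log d}\le C(\log d)^{a+5}.$$

Combining this with (11) and (12) yields $\sqrt{d/n}\le C\eta(\log d)^{a+6}$. That is,
$$n\ge\frac{c\,d^{a+2+s}}{(\log d)^{2a+12}},$$
which contradicts the choice of $n$ when $d$ is large. ∎
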